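# Sharp Lowerbounds on the Output Dimension of Deep Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Operator Network (DeepONet) predicts by taking the inner product of a branch net and a trunk net with a common output dimension $q$. Mukherjee and Roy gave a lowerbound $q=\Omega(n^{1/4})$ for training below the noise level on $n$ samples, with a prefactor that decays with the number of parameters. We prove lowerbounds on $q$ that involve neither the number of parameters nor the weights, and we show that they are sharp.

For every data distribution, the attainable margin below the noise level is controlled by a truncated degree sum in a graph formed from the training inputs. A converse holds for nondegenerate noise and finite-rank targets. It follows that, for labels bounded by $B$, the worst-case output dimension needed for a margin $\epsilon$ is $\Theta(\sqrt{n\epsilon}/B)$. For $L$-Lipschitz predictors whose larger input dimension is $d\ge3$, every distribution on the unit cubes requires $q\ge n(c\epsilon/(BL))^d$, and uniform inputs attain this rate. A further theorem, under the original hypotheses, implies the $n^{1/4}$ bound for normalized labels and weight bounds.

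## 1 Introduction

Operator learning aims to solve a whole family of PDEs with one trained model. DeepONets (Chen & Chen, 1995; Lu et al., 2019) do this by learning $q$ basis functions together with a map from the data of the PDE to $q$ coefficients. The two nets communicate only through these $q$ numbers. It is therefore natural to ask when a small $q$ is an obstacle that no increase in depth or width can remove.

Bubeck & Sellke (2023) derived size requirements for neural nets from the demand that the training error fall below the variance of the label noise. Mukherjee & Roy (2024) brought this question to DeepONets and obtained $q=\Omega(n^{1/4})$. Their experiments singled out a different scale, $q\approx\sqrt n$, which they left unexplained.

We show that $\sqrt n$ is the exact worst-case scale for fitting below the noise. We also identify the quantity that governs $q$ for each individual distribution.

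**Theorem 1.1 (Informal Statement of Theorems 4.1–4.3).** *Let the branch and the trunk be arbitrary functions, let the labels be bounded by $B$, and ask for training error $\epsilon$ below the noise level.*

1. *This requires $\sum_v\min\{q,\deg v\}\gtrsim n\epsilon/B^2$, where the degrees are those of the bipartite graph of observed (input function, query point) pairs.*
2. *For nondegenerate noise this condition is also sufficient, up to a constant and the dimensions needed to represent the noiseless target.*
3. *Consequently, some distributions require $q\gtrsim\sqrt{n\epsilon}/B$. Whenever the margin is attainable at all, $O(\sqrt{n\epsilon}/B)$ additional dimensions suffice.*
4. *For $L$-Lipschitz predictors on unit cubes, every distribution requires $q\ge n(c\epsilon/(BL))^d$, and this rate is optimal.*

None of these bounds has a logarithmic loss.

### 1.1 The Formal Setup of DeepONets

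Let $\mathcal G$ be a solution operator, taking an initial condition or forcing term $f$ to the solution of a PDE. The function $f$ is recorded at $d_1$ sensors, which gives a vector $\mathbf s\in\mathbb R^{d_1}$. The solution is queried at a point $\mathbf p\in\mathbb R^{d_2}$. A DeepONet approximates $\mathcal G(f)(\mathbf p)$ by
$$h(\mathbf s,\mathbf p)=\langle b(\mathbf s),t(\mathbf p)\rangle,$$
where the branch $b$ and the trunk $t$ take values in $\mathbb R^q$. The training labels are noisy values of $\mathcal G(f)(\mathbf p)$.

## 2 Related Works

The result we improve is the following. Its notation is recalled in Section 3.

**Theorem 2.1 (Mukherjee & Roy, 2024, Theorem 4.1).** *Consider a parametric class with $\mathcal C\ge1$ and $q\le m:=\min\{d_B,d_T\}$. Suppose that with probability at least $1-\delta$ it contains a predictor with training error at most $\sigma^2-\epsilon_0(1+\mathcal CJ(B+2\mathcal C^2))$. Then*
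$$q\ge\left(\frac{n\epsilon_0^2}{288B^2\left(\Lambda_0+\ln\frac2{1-\delta}\right)}\right)^{1/4},\tag{1}$$
*where $\Lambda_0=\ln\big(2+(4m^2/\epsilon_0)^{d_B+d_T}(W_B\sqrt{d_B})^{d_B}(W_T\sqrt{d_T})^{d_T}\big)$.*

Our results differ from it in three ways. *Firstly,* $\Lambda_0$ grows linearly with the number of parameters. We show in Corollary 4.5 that, when $B\le1\le W_B,W_T$, the hypothesis of Theorem 2.1 forces the right side of (1) to be at most $1$. Our main bounds hold for nets of any size, and they grow with $n$ in situations where fits do exist. *Secondly,* the worst-case exponent of $n$ rises from $1/4$ to $1/2$. *Thirdly,* we give matching constructions.

Other lowerbounds on $q$, such as those of Lanthaler et al. (2022) and Lee et al. (2023), concern noiseless approximation and do not involve the sample size. Gopalani et al. (2024) bound the Rademacher complexity of DeepONets through norms of the weights.

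The law of robustness of Bubeck & Sellke (2023) has been extended to log-concave inputs (Peter, 2026) and to two-layer nets with unbounded weights (Shmalo, 2026). These laws count parameters or neurons. Two results of Wu et al. (2023) are closer to ours.

- Fitting below the noise needs $\tilde\Omega(n\epsilon^2)$ parameters; see also Peter (2026, Proposition 3.12). Inequality (3) below is a version of this fact with $\epsilon$ in place of $\epsilon^2$.
- In total input dimension $d_1+d_2$, it needs a Lipschitz constant $\Omega(\epsilon n^{1/(d_1+d_2)})$. For DeepONets, Theorem 4.3 improves this polynomially when $q$ is small, and gives the optimal dependence on $q$.

On finitely many inputs a DeepONet is a matrix of rank at most $q$. If every entry of a square array is observed exactly once, the order of the rank needed to fit noise follows from the singular value decomposition and classical random matrix estimates. That argument does not cover general observation patterns. For those, Srebro et al. (2004) used the theorem of Warren (1968) to bound the pseudo-dimension by $q$ times the number of rows and columns, times a logarithm. The covering bounds of Zhang & Kileel (2023) also carry a logarithm. We borrow the use of Warren's theorem from Srebro et al. Treating vertices of low degree separately is familiar from exact matrix completion (Bernstein et al., 2020).

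**Organization.** Section 3 contains the definitions and Section 4 the results. Section 5 states and proves the lemmas. The main theorem is proved in Section 6 and the remaining results in Section 7. Section 8 lists what is left open.

## 3 Our Setup

**Definition 1 (Training Datasets).** The samples $(y_i,(\mathbf s_i,\mathbf p_i))$, $i\le n$, are i.i.d. in $[-B,B]\times D\times U$, where $D\subset\mathbb R^{d_1}$ and $U\subset\mathbb R^{d_2}$ are compact. Put
$$g(\mathbf s,\mathbf p)=\mathbb E[y\mid\mathbf s,\mathbf p],\qquad z_i=y_i-g(\mathbf s_i,\mathbf p_i),\qquad\sigma^2=\mathbb Ez_1^2,\qquad\hat\sigma^2=\frac1n\sum_iz_i^2.$$
A function $h$ is an *$\epsilon$-fit* if
$$\hat R(h):=\frac1n\sum_i(y_i-h(\mathbf s_i,\mathbf p_i))^2\le\sigma^2-\epsilon.$$
For $\kappa\in(0,1]$, the noise is *$\kappa$-nondegenerate* if $\operatorname{Var}(y\mid\mathbf s,\mathbf p)\ge\kappa B^2$ almost surely.

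Since $\sigma^2\le B^2$, we always take $0<\epsilon\le B^2$. Failure probabilities are expressed through
$$\eta(\epsilon)=\exp\left(-\frac{n\epsilon^2}{72B^4}\right).$$

**Definition 2 (DeepONets).** For $L_1,L_2\in(0,\infty]$, the class $\mathcal H_q(L_1,L_2)$ consists of the functions $h=\langle b,t\rangle$ that are $L_1$-Lipschitz in $\mathbf s$ and $L_2$-Lipschitz in $\mathbf p$, for the maximum norm. The maps $b:D\to\mathbb R^q$ and $t:U\to\mathbb R^q$ are otherwise arbitrary. The value $\infty$ imposes no condition, and we write $\mathcal H_q=\mathcal H_q(\infty,\infty)$.

Thus $\mathcal H_q$ contains every DeepONet of output dimension at most $q$, whatever its depth, width, activations and weights.

**Definition 3 (Degrees of Freedom).** Fix $L_1,L_2$ and a resolution $\rho>0$. If $L_1<\infty$, the *branch cells* are the cubes $\frac{\rho}{L_1}(k+[0,1)^{d_1})$ with $k\in\mathbb Z^{d_1}$. If $L_1=\infty$, they are single points. *Trunk cells* are defined in the same way from $L_2$.

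Let $G_\rho$ be the simple bipartite graph whose vertices are the cells containing a training input. A branch cell $a$ is joined to a trunk cell $a'$ when some $(\mathbf s_i,\mathbf p_i)$ lies in $a\times a'$. Define
$$\mathrm{df}_\rho(q)=\sum_{v\in V(G_\rho)}\min\{q,\deg v\}.$$
When $L_1=L_2=\infty$ this does not depend on $\rho$, and we write $\mathrm{df}(q)$. We also set $K=K_1K_2$, where $K_j=2^{d_j}$ if $L_j<\infty$ and $K_j=1$ otherwise.

The next definition is needed only for comparison with Theorem 2.1.

**Definition 4 (Parametric Classes).** A *parametric class* consists of the functions $\langle b_{\mathbf w},t_{\mathbf w'}\rangle$, where $\mathbf w$ and $\mathbf w'$ range over subsets of the Euclidean balls of radii $W_B$ in $\mathbb R^{d_B}$ and $W_T$ in $\mathbb R^{d_T}$. At every input, each of the $q$ output coordinates of either net is bounded by $\mathcal C$ in absolute value and is $J$-Lipschitz in the weights.

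**An Example.** Suppose each of $N_1$ input functions has been queried at the same $N_2$ points. Then $\mathrm{df}(q)=q(N_1+N_2)$ for $q\le\min\{N_1,N_2\}$.

If instead all the $\mathbf s_i$ are distinct, then $\mathrm{df}(1)\ge n$. Indeed, $q=1$ then interpolates, with $b(\mathbf s_i)=y_i$ and $t\equiv1$. So a lowerbound on $q$ for nets of unrestricted size must depend on the input distribution or on the regularity of the predictor. The quantity $\mathrm{df}_\rho$ accounts for both.

## 4 The Main Theorem

**Theorem 4.1.** *Fix any data distribution, any $q\ge1$ and any $L_1,L_2\in(0,\infty]$.*

*(a) Let $\rho=\epsilon/(16B)$. With probability at least $1-2\eta(\epsilon)$, if $\mathcal H_q(L_1,L_2)$ contains an $\epsilon$-fit, then*
$$\mathrm{df}_\rho(q)\ge\frac{n\epsilon}{6300B^2},\qquad\text{and hence}\qquad q\ge\frac{n\epsilon}{6300B^2\,|V(G_\rho)|}.$$

*(b) Suppose the noise is $\kappa$-nondegenerate and $g\in\mathcal H_{q_0}(L_1/2,L_2/2)$. Let $0<\rho\le B$. With probability at least $1-2\eta(\epsilon)$, if*
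$$\mathrm{df}_\rho(q)\ge\frac{320K\,n\epsilon}{\kappa^2B\rho},$$
*then $\mathcal H_{q_0+q}(L_1,L_2)$ contains an $\epsilon$-fit.*

For unrestricted nets we have $K=1$ and may take $\rho=B$ in (b). Both conditions then read $\mathrm{df}(q)\gtrsim n\epsilon/B^2$. Part (a) assumes nothing about $g$, so it applies to every PDE.

The fits in (b) can be realized by neural nets. For unrestricted nets only finitely many values matter, and one-hidden-layer ReLU nets can match them. For finite $L_1,L_2$, the correction we add to $g$ has a branch and a trunk built from sums and maxima of affine functions, so both are ReLU nets.

Our first specialization determines the worst case over distributions.

**Theorem 4.2 (The Square-Root Law).** *Suppose the noise is $\kappa$-nondegenerate.*

*(a) Let $\epsilon\le\kappa^2B^2/640$ and $N=\lceil\sqrt{640n\epsilon}/(\kappa B)\rceil$. Let $(\mathbf s,\mathbf p)$ be uniform on $D\times U$, where $|D|=|U|=N$. With probability at least $1-5\eta(\epsilon)$, some DeepONet is an $\epsilon$-fit, and every such DeepONet has*
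$$q>10^{-6}\,\kappa\,\frac{\sqrt{n\epsilon}}B.$$

*(b) Let the input distribution be arbitrary and let $g\in\mathcal H_{q_0}$. With probability at least $1-2\eta(\epsilon)$, if any function at all is an $\epsilon$-fit, then so is a DeepONet with*
$$q\le q_0+\left\lceil\frac{40}{\kappa}\cdot\frac{\sqrt{n\epsilon}}B\right\rceil.$$

The second specialization needs no repeated inputs.

**Theorem 4.3 (Lowerbounds for Lipschitz DeepONets).** *Let $D\subseteq[0,1]^{d_1}$, $U\subseteq[0,1]^{d_2}$, $d=\max\{d_1,d_2\}\ge3$ and $B\le L<\infty$. For $C>0$ consider the conditions*
$$q\ge n\left(\frac{\epsilon}{CBL}\right)^{d}\qquad\text{and}\qquad n\le\left(\frac{CBL}{\epsilon}\right)^{d_1+d_2}.\tag{$*_C$}$$

*(a) For every distribution, with probability at least $1-9\exp(-n\epsilon^2/(612^2B^4))$, the existence of an $\epsilon$-fit in $\mathcal H_q(L,L)$ implies $(*_{4800})$.*

*(b) Let the inputs be uniform on the full cubes, let the noise be $\kappa$-nondegenerate, and let $g\in\mathcal H_{q_0}(L/2,L/2)$. Put $c_0=\kappa^2/(5120\cdot2^{d_1+d_2})$. If $\epsilon\le c_0B^2$ and $(*_{c_0})$ holds, then $\mathcal H_{q_0+q}(L,L)$ contains an $\epsilon$-fit with probability at least $1-3\eta(\epsilon)$.*

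In this range, the critical Lipschitz constant for uniform inputs therefore has order
$$\frac\epsilon B\max\left\{(n/q)^{1/d},\ n^{1/(d_1+d_2)}\right\}.$$
The second term is the one found by Wu et al. (2023) for general functions. To be as smooth as the best general fit, a DeepONet needs $q\gtrsim n^{\min\{d_1,d_2\}/(d_1+d_2)}$. For $d_1=d_2$ this is again $\sqrt n$.

Finally we return to the hypotheses of Theorem 2.1.

**Theorem 4.4 (Lowerbounds for Parametric Classes).** *Fix any distribution, any parametric class and any $\tau\in(0,1)$. Let $\bar\sigma^2\le B^2$ be the essential supremum of $\operatorname{Var}(y\mid\mathbf s,\mathbf p)$, and let $N_1$ be the number of distinct $\mathbf s_i$. Put*
$$\Lambda_B=d_B\ln\left(1+\frac{32Bq\mathcal CJW_B}{\tau\epsilon}\right),\qquad\Lambda_T=d_T\ln\left(1+\frac{32Bq\mathcal CJW_T}{\tau\epsilon}\right).$$
*For each of the following inequalities, with probability at least $1-2\eta(\tau\epsilon)$ the existence of an $\epsilon$-fit in the class implies it:*
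$$(1-\tau)\sqrt{n\epsilon}\le\bar\sigma\sqrt{qN_1+1}+B\sqrt{8\Lambda_T},\tag{2}$$
$$(1-\tau)\sqrt{n\epsilon}\le\bar\sigma+B\sqrt{8(\Lambda_B+\Lambda_T)}.\tag{3}$$

Inequality (2) does not involve the size of the branch. Fix $\epsilon$ and $B$, let $n\to\infty$ with $\tau\to0$ slowly, and suppose $\Lambda_T=o(n)$. Then (2) gives
$$q\ge(1-o(1))\,\frac{\epsilon}{\bar\sigma^2}\cdot\frac n{N_1},$$
which is linear in the number of queries per input function.

The leading constant is matched by a simple predictor. Take $g=0$ and constant conditional variance. Let the trunk be the indicator vector of a partition of $U$ into $q$ parts, and let the branch output the label averages. If all $qN_1$ (input, part) pairs are observed, the expected training error given the inputs is exactly $\sigma^2(1-qN_1/n)$.

Inequality (3) replaces the fourth root in (1) by an exponential. With $\tau=1/2$, $W=\max\{W_B,W_T\}$ and $n\epsilon\ge16B^2$, it gives
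$$q\ge\frac{\epsilon}{64B\mathcal CJW}\left(\exp\left(\frac{n\epsilon}{128B^2(d_B+d_T)}\right)-1\right).$$

**Corollary 4.5.** *Let $B\le1\le W_B,W_T$. Under the hypothesis of Theorem 2.1, the right side of (1) is at most $1$. In particular, (1) holds.*

## 5 Lemmas Towards Proving Theorem 4.1

We identify a function with the vector of its values on the $n$ training inputs, and $\|\cdot\|$ denotes the Euclidean norm. Expanding the square gives
$$n\big(\hat\sigma^2-\hat R(h)\big)=2\langle z,h-g\rangle-\|h-g\|^2.\tag{4}$$

Given the inputs, the $z_i$ are independent and centred, and each lies in an interval of length $2B$. We use five known facts. The first four follow from Theorems 2.8, 6.2 and 6.10 of Boucheron et al. (2013).

- **(F1)** Each of the events $\hat\sigma^2<\sigma^2-\epsilon/3$ and $\hat\sigma^2>\sigma^2+\epsilon/3$ has probability at most $\eta(\epsilon)$. This is Hoeffding's inequality for $z_i^2\in[0,4B^2]$.
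- **(F2)** Given the inputs, $\mathbb P(\langle z,v\rangle>B\|v\|\sqrt{2x})\le e^{-x}$ for fixed $v\in\mathbb R^n$ and $x>0$.
- **(F3)** Let $Y$ count the members of a fixed disjoint family of sets that contain a sample. Then $\mathbb P(Y\le\mathbb EY-u)\le e^{-2u^2/n}$ for $u>0$.
- **(F4)** Given the inputs, every convex $1$-Lipschitz $F$ satisfies $\mathbb P(F(z)>\mathbb EF(z)+u)\le e^{-u^2/(8B^2)}$ for $u>0$.
- **(F5)** (Warren, 1968, Theorem 3.) If $m\ge k$, then $m$ real polynomials of degree at most $2$ in $k$ variables realize at most $(8em/k)^k$ sign vectors in $\{\pm1\}^m$.

Let $\mathcal F_\rho(q)\subset\mathbb R^n$ be the set of value vectors of functions $\langle b,t\rangle$ of output dimension $q$ for which $b$ and $t$ are constant on cells.

**Lemma 5.1.** *(i) For each $h\in\mathcal H_q(L_1,L_2)$ there is $h_\rho\in\mathcal F_\rho(q)$ with $\|h-h_\rho\|_\infty\le2\rho$.*

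*(ii) If $\hat R(h)\le B^2$, $0<\gamma\le B^2$ and $\|h-h'\|_\infty\le\gamma/(8B)$, then $\hat R(h')\le\hat R(h)+\gamma/3$.*

The next lemma says that the unbounded, nonconvex set $\mathcal F_\rho(q)$ correlates with the noise no better than a linear space of dimension $O(\mathrm{df}_\rho(q))$.

**Lemma 5.2.** *Condition on the inputs, and fix $f_0\in\mathbb R^n$ and $\lambda>0$. With probability at least $1-e^{-\lambda}$, every $f\in\mathcal F_\rho(q)$ satisfies*
$$\langle z,f-f_0\rangle\le B\sqrt{18\,(29\,\mathrm{df}_\rho(q)+\lambda)}\;\|f-f_0\|.$$

In the other direction, a fixed fraction of these degrees of freedom can be used.

**Lemma 5.3.** *Let the noise be $\kappa$-nondegenerate and let $0<\rho\le B$. Given the inputs, with probability at least $1-\exp(-\kappa^2\mathrm{df}_\rho(q)/(288K))$ there is $u\in\mathcal H_q(L_1/2,L_2/2)$ with*
$$2\langle z,u\rangle-\|u\|^2\ge\frac{\kappa^2B\rho}{160K}\,\mathrm{df}_\rho(q).$$

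### 5.1 Proofs of the Lemmas

#### 5.1.1 Proof of Lemma 5.1

For (i), choose one training input in each occupied cell. Evaluate $b$ and $t$ at these representatives in place of the actual inputs. Each of the two replacements changes $h$ by at most $\rho$.

For (ii), the triangle inequality gives $\hat R(h')^{1/2}\le\hat R(h)^{1/2}+\gamma/(8B)$. Squaring gives
$$\hat R(h')\le\hat R(h)+\frac\gamma4+\frac{\gamma^2}{64B^2}\le\hat R(h)+\frac\gamma3.\qquad\square$$

#### 5.1.2 Proof of Lemma 5.2

*Step 1: a quadratic parametrization.* Call a vertex of $G_\rho$ *heavy* if its degree exceeds $q$, and *light* otherwise. Introduce a vector of $q$ variables for each heavy vertex, and one variable for each edge with a light endpoint. The total number $k$ of variables satisfies $1\le k\le\mathrm{df}_\rho(q)$.

Define $P:\mathbb R^k\to\mathbb R^n$ as follows. If the edge of sample $i$ joins two heavy vertices, $P_i$ is the inner product of their vectors. Otherwise $P_i$ is the variable of that edge. Then $P$ has degree at most $2$, and its image contains $\mathcal F_\rho(q)$. It suffices to bound $\langle z,u\rangle$ over
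$$S=\left\{\frac{P(w)-f_0}{\|P(w)-f_0\|}\ :\ P(w)\ne f_0\right\}.$$

*Step 2: separated subsets of $S$.* This step applies the sampling argument of Dudley (1978) to random hyperplanes, and we claim no novelty for it.

Let $0<\theta\le1$, and take $M\ge2$ points of $S$ at pairwise distances greater than $\theta$. A standard Gaussian vector $\xi$ has inner products of opposite signs with two unit vectors with probability equal to their angle divided by $\pi$. For our points this is at least $\theta/\pi$.

Draw $m=k+\lfloor2\pi\theta^{-1}\ln M\rfloor$ independent such vectors. The probability that some pair is separated by none of them is at most $\frac12M^2e^{-m\theta/\pi}\le\frac12$. Almost surely no inner product vanishes. So for some choice of $\xi_1,\dots,\xi_m$, the polynomials $w\mapsto\langle\xi_j,P(w)-f_0\rangle$ realize $M$ distinct sign vectors.

Put $x=M^{1/k}$. By (F5) and $\ln x\le(2/e)\sqrt x$,
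$$x\le8e\left(1+\frac{2\pi\ln x}\theta\right)\le\frac{(8e+32\pi)\sqrt x}\theta\le\frac{128\sqrt x}\theta.$$
Hence $M\le(128/\theta)^{2k}$.

*Step 3: chaining.* For $j\ge1$ let $S_j$ be a maximal subset of $S$ with pairwise distances greater than $2^{-j}$. Then $|S_j|\le2^{2k(j+7)}$. For $u\in S$, let $u_j$ be a nearest point of $S_j$, and let $u_0=0$. Then
$$u=\sum_{j\ge1}(u_j-u_{j-1}),\qquad\|u_j-u_{j-1}\|\le3\cdot2^{-j}.$$
The $j$-th increment takes at most $2^{4k(j+7)}\le e^{3k(j+7)}$ values.

Apply (F2) to each of these values with $x_j=3k(j+7)+j+\lambda$. The total failure probability is at most $e^{-\lambda}\sum_{j\ge1}e^{-j}\le e^{-\lambda}$. Outside the failure event, Jensen's inequality and $\sum_jj2^{-j}=2$ give, for all $u\in S$,
$$\langle z,u\rangle\le3B\sum_{j\ge1}2^{-j}\sqrt{2x_j}\le3B\sqrt{2(27k+2+\lambda)}\le B\sqrt{18(29k+\lambda)}.\qquad\square$$

#### 5.1.3 Proof of Lemma 5.3

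*Step 1: separating the cells.* One side of $G_\rho$ contributes at least half of $\mathrm{df}_\rho(q)$. By symmetry, assume it is the branch side.

Colour each cube by its index modulo $2$, and give all single-point cells on a side the same colour. There are $K$ pairs of colours. The function $\min\{q,\cdot\}$ is subadditive, so some pair of colours induces a subgraph $G'$ with
$$\sum_{a\text{ branch cell of }G'}\min\{q,\deg_{G'}a\}\ge\frac{\mathrm{df}_\rho(q)}{2K}.$$

For a cube $a$ of side $r$, put $\varphi_a=\max\{0,1-2\operatorname{dist}_\infty(\cdot,a)/r\}$. For a single point, let $\varphi_a$ be its indicator. In both cases $\varphi_a=1$ on $a$. Distinct cubes of one colour are at distance at least $r$. Hence, on each side of $G'$, the sets $\{\varphi_a>0\}$ are disjoint.

*Step 2: grouping the trunk cells.* Give each trunk cell $a'$ of $G'$ an independent uniform label $\chi(a')\in\{1,\dots,q\}$. A branch cell of degree $k$ sees on average
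$$q\big(1-(1-1/q)^k\big)\ge q(1-e^{-k/q})\ge\tfrac12\min\{q,k\}\tag{5}$$
distinct labels. Call $(a,l)$ *active* if $a$ has a neighbour in $G'$ with label $l$. We can fix $\chi$, depending only on the inputs, so that the number $m$ of active pairs is at least $\mathrm{df}_\rho(q)/(4K)$.

For each active pair define
$$f_{a,l}(\mathbf s,\mathbf p)=\varphi_a(\mathbf s)\sum_{\chi(a')=l}\varphi_{a'}(\mathbf p),\qquad X_{a,l}=\frac{\langle z,f_{a,l}\rangle}{\|f_{a,l}\|}.$$
Each $f_{a,l}$ equals $1$ at some sample, so $\|f_{a,l}\|\ge1$. No two of them are nonzero at the same point, so the $X_{a,l}$ are independent.

*Step 3: the predictor.* With $A=\kappa\rho/8$, let
$$u=A\sum_{(a,l)\text{ active}}\operatorname{sign}(X_{a,l})\frac{f_{a,l}}{\|f_{a,l}\|}.$$
Collecting the terms by $l$ shows that $u\in\mathcal H_q$.

For fixed $\mathbf p$, the function $u$ is a combination of the $\varphi_a$ with coefficients in $[-A,A]$. At most two of the $\varphi_a$ are nonzero on any pair of points. If $L_1<\infty$, each is $(2L_1/\rho)$-Lipschitz, so $u$ is Lipschitz in $\mathbf s$ with constant $4AL_1/\rho\le L_1/2$. The same argument applies to $\mathbf p$. Thus $u\in\mathcal H_q(L_1/2,L_2/2)$, and
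$$2\langle z,u\rangle-\|u\|^2\ge2A\sum|X_{a,l}|-mA^2.\tag{6}$$

*Step 4: the gain.* Each $X=X_{a,l}$ has the form $\sum_i\alpha_iz_i$ with $\sum_i\alpha_i^2=1$. Therefore $\kappa B^2\le\mathbb EX^2\le B^2$, and
$$\mathbb EX^4\le3(\mathbb EX^2)^2+\sum_i\alpha_i^4\,\mathbb Ez_i^4\le7B^2\,\mathbb EX^2.$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\kappa B/3$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{-\theta|X|}\le\exp(-\theta\kappa B/3+\theta^2B^2/2)$ for $\theta>0$. Markov's inequality with $\theta=\kappa/(6B)$ yields
$$\mathbb P\left(\sum|X_{a,l}|\le\frac{m\kappa B}6\right)\le e^{-m\kappa^2/72}.$$
Outside this event, the right side of (6) is at least $mA\kappa B(\frac13-\frac18)\ge m\kappa^2B\rho/40$. The bound on $m$ from Step 2 completes the proof. $\square$

## 6 Proof of the (Main) Theorem 4.1

*Part (a).* Apply Lemma 5.2 with $f_0=g$ and $\lambda=n\epsilon/(72B^2)$, and note that $e^{-\lambda}\le\eta(\epsilon)$. By (F1), with probability at least $1-2\eta(\epsilon)$ both its conclusion and $\hat\sigma^2\ge\sigma^2-\epsilon/3$ hold.

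On this event, let $h\in\mathcal H_q(L_1,L_2)$ be an $\epsilon$-fit. Since $2\rho=\epsilon/(8B)$, Lemma 5.1 gives
$$\hat R(h_\rho)\le\sigma^2-\frac{2\epsilon}3\le\hat\sigma^2-\frac\epsilon3.$$
Write $x=\|h_\rho-g\|$ and $\omega=B\sqrt{18(29\,\mathrm{df}_\rho(q)+\lambda)}$. By (4),
$$\frac{n\epsilon}3\le2\omega x-x^2\le\omega^2=522B^2\,\mathrm{df}_\rho(q)+\frac{n\epsilon}4.$$
Hence $\mathrm{df}_\rho(q)\ge n\epsilon/(6264B^2)$. The bound on $q$ follows from $\mathrm{df}_\rho(q)\le q|V(G_\rho)|$.

*Part (b).* Condition on inputs for which $\mathrm{df}_\rho(q)$ satisfies the stated inequality. Lemma 5.3 supplies $u$ with $2\langle z,u\rangle-\|u\|^2\ge2n\epsilon$, except with probability at most $e^{-n\epsilon/B^2}\le\eta(\epsilon)$.

The function $g+u$ lies in $\mathcal H_{q_0+q}(L_1,L_2)$, and (4) gives $\hat R(g+u)\le\hat\sigma^2-2\epsilon$. By (F1), this is at most $\sigma^2-\epsilon$ outside a further event of unconditional probability at most $\eta(\epsilon)$. $\square$

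## 7 Proofs of the Remaining Results

### 7.1 Proof of Theorem 4.2

Let $T=320n\epsilon/(\kappa^2B^2)$, which is the threshold of Theorem 4.1(b) for $K=1$ and $\rho=B$. Let $E$ be the number of distinct pairs $(\mathbf s_i,\mathbf p_i)$, that is, the number of edges of the graph.

*Part (a).* We have $n\ge2T$ and $N^2\ge2T$. The computation in (5) gives $\mathbb EE\ge\frac12\min\{n,N^2\}\ge T$. By (F3), $E\ge T/2$ except with probability at most $e^{-T^2/(2n)}\le\eta(\epsilon)$.

All degrees are at most $N$, so in that case $\mathrm{df}(N)=2E\ge T$. Every function on $D\times U$ lies in $\mathcal H_N$, including $g$. Theorem 4.1(b) therefore provides an $\epsilon$-fit.

Now let $q=\lfloor10^{-6}\kappa\sqrt{n\epsilon}/B\rfloor$. If $q=0$ there is nothing more to prove. Otherwise $2T\ge1$, so $N\le2\sqrt{2T}\le51\sqrt{n\epsilon}/(\kappa B)$, and
$$\mathrm{df}(q)\le2Nq\le\frac{102}{10^6}\cdot\frac{n\epsilon}{B^2}<\frac{n\epsilon}{6300B^2}.$$
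Theorem 4.1(a) excludes an $\epsilon$-fit in $\mathcal H_q$. The failure probabilities add up to at most $5\eta(\epsilon)$.

*Part (b).* Put $q_1=\lceil\sqrt T\rceil$. If $\mathrm{df}(q_1)\ge T$, Theorem 4.1(b) gives an $\epsilon$-fit in $\mathcal H_{q_0+q_1}$, which suffices.

Suppose instead that $\mathrm{df}(q_1)<T$. Fewer than $T$ edges have an endpoint of degree at most $q_1$. Fewer than $T/q_1\le\sqrt T$ vertices have larger degree, and they span at most $T/4$ edges. So $E<5T/4$.

We claim that every function agrees on the sample with a DeepONet of output dimension at most $2\sqrt E$. Let $r=\lfloor\sqrt E\rfloor$, and send the $k$-th distinct trunk input to $(1,k,\dots,k^{r-1})$. Any $r$ of these vectors are linearly independent. A branch input of degree at most $r$ can therefore be given a vector that produces any prescribed values on its edges.

Fewer than $\sqrt E$ branch inputs have degree above $r$. Set their first $r$ coordinates to zero, and give each of them one extra coordinate. In that coordinate, the branch is the indicator of the input and the trunk holds the prescribed values. This proves the claim.

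Since $2\sqrt E<\sqrt{5T}=40\sqrt{n\epsilon}/(\kappa B)$, part (b) follows. $\square$

### 7.2 Proof of Theorem 4.3

*Part (a).* Using a single resolution would lose a factor $\epsilon/B^2$, so we apply Lemma 5.2 at all dyadic resolutions.

Let $\rho_j=2^{-j}B$ and $\Delta_j=\mathrm{df}_{\rho_j}(q)$. Choose $\ell$ with
$$\frac{\epsilon}{96B^2}<2^{-\ell}\le\frac{\epsilon}{48B^2}.$$
Define $\lambda$ by $\lambda+2=n\epsilon^2/(612^2B^4)$. We may assume $\lambda>0$, since otherwise the statement is empty.

For an $\epsilon$-fit $h\in\mathcal H_q(L,L)$, put $v_0=h_{\rho_0}-g$ and $v_j=h_{\rho_j}-h_{\rho_{j-1}}$ for $j\ge1$. The cells are nested, so $v_j\in\mathcal F_{\rho_j}(2q)$ for $j\ge1$. Also $\|h-g\|\le\|h-y\|+\|z\|\le3B\sqrt n$. Lemma 5.1(i) then gives
$$\|v_j\|\le6\cdot2^{-j}B\sqrt n\qquad(j\ge0).$$

Apply Lemma 5.2 to $\mathcal F_{\rho_j}(2q)$ with parameter $\lambda+j+1$, taking $f_0=g$ for $j=0$ and $f_0=0$ otherwise. Together with (F1), the total failure probability is at most $\eta(\epsilon)+e^{-\lambda}\le9e^{-(\lambda+2)}$. Since $\mathrm{df}_{\rho_j}(2q)\le2\Delta_j$, outside this event
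$$\langle z,v_j\rangle\le6\cdot2^{-j}B^2\sqrt n\left(33\sqrt{\Delta_j}+\sqrt{18(\lambda+j+1)}\right).$$

The remainder satisfies $\langle z,h-h_{\rho_\ell}\rangle\le4\cdot2^{-\ell}B^2n$. Jensen's inequality gives $\sum_{j\ge0}2^{-j}\sqrt{\lambda+j+1}\le2\sqrt{\lambda+2}$. So (4) yields
$$\frac{2n\epsilon}3\le2\langle z,h-g\rangle\le400B^2\sqrt n\sum_{j=0}^\ell2^{-j}\sqrt{\Delta_j}+102B^2\sqrt{n(\lambda+2)}+8\cdot2^{-\ell}B^2n.$$
Each of the last two terms is at most $n\epsilon/6$. Therefore
$$\sum_{j=0}^\ell2^{-j}\sqrt{\Delta_j}\ge\frac{\epsilon\sqrt n}{1200B^2}.\tag{7}$$

Since $L\ge B$, at most $x_j=2L/\rho_j$ intervals of the $j$-th grid meet $[0,1]$. Counting vertices gives $\Delta_j\le2qx_j^d$, and counting edges gives $\Delta_j\le2x_j^{d_1+d_2}$. Both bounds have the form $\Delta_j\le2Qx_j^\nu$ with $\nu\ge3$. For either one, summing a geometric series gives
$$\sum_{j=0}^\ell2^{-j}\sqrt{\Delta_j}\le\frac{2^{-\ell}\sqrt{2Qx_\ell^\nu}}{1-2^{-1/2}}\le\frac{5\epsilon}{48B^2}\sqrt{Qx_\ell^\nu}.$$

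With (7), this gives $Qx_\ell^\nu\ge n/125^2\ge n/25^\nu$. As $x_\ell<192BL/\epsilon$, we obtain $Q\ge n(\epsilon/(4800BL))^\nu$. The choices $(Q,\nu)=(q,d)$ and $(Q,\nu)=(1,d_1+d_2)$ give the two conditions in $(*_{4800})$.

*Part (b).* By symmetry assume $d=d_1$. Let $X=c_0BL/\epsilon$, which is at least $1$ by $(*_{c_0})$. Put $M=\lceil X\rceil$ and $\rho=L/M$. Then
$$\frac{\epsilon}{2c_0B}\le\rho\le\frac{\epsilon}{c_0B}\le B.$$
So the threshold in Theorem 4.1(b) is at most $640Kc_0n/\kappa^2=n/8$.

Up to null sets, there are $M^{d_1}$ equally likely branch cells and $M^{d_2}$ equally likely trunk cells. Split the trunk cells into $q'=\min\{q,M^{d_2}\}$ groups, each of probability at least $1/(2q')$. Call the product of a branch cell and a group a *box*.

There are $Q=q'M^{d_1}$ boxes, and $Q\ge n$ by $(*_{c_0})$. Each has probability at least $1/(2Q)$. The expected number of occupied boxes is thus at least $Q(1-e^{-n/(2Q)})\ge n/4$. By (F3), at least $n/8$ boxes are occupied, except with probability at most $e^{-n/32}\le\eta(\epsilon)$.

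A branch cell $a$ belongs to at most $\min\{q,\deg a\}$ occupied boxes. Hence $\mathrm{df}_\rho(q)\ge n/8$, and Theorem 4.1(b) applies. $\square$

### 7.3 Proof of Theorem 4.4

We round the weights, as Bubeck & Sellke (2023) and Mukherjee & Roy (2024) do. Let $\theta=\tau\epsilon/(16Bq\mathcal CJ)$. By the usual volume bound, the two sets of allowed weights contain $\theta$-nets of sizes at most $e^{\Lambda_B}$ and $e^{\Lambda_T}$. Rounding either weight vector changes the predictor by at most $q\mathcal CJ\theta=\tau\epsilon/(16B)$ at every input.

Let $h$ be an $\epsilon$-fit. For (2), obtain $h'$ by rounding only the trunk, and put $(k,\Lambda)=(qN_1+1,\Lambda_T)$. For (3), round both nets, and put $(k,\Lambda)=(1,\Lambda_B+\Lambda_T)$.

For a fixed trunk, the value vector of a DeepONet is linear in the $qN_1$ branch outputs. So in both cases $h'-g$ lies in one of at most $e^\Lambda$ linear spaces $V\subset\mathbb R^n$ of dimension at most $k$. These spaces depend only on the inputs. Let $\Pi_V$ be the orthogonal projection onto $V$.

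By (F1), $\hat\sigma^2\ge\sigma^2-\tau\epsilon/3$ except with probability at most $\eta(\tau\epsilon)$. In that case Lemma 5.1(ii) and (4) give
$$n\epsilon\left(1-\frac{2\tau}3\right)\le2\langle z,h'-g\rangle-\|h'-g\|^2\le\|\Pi_Vz\|^2.$$
In particular, $\|\Pi_Vz\|\ge(1-2\tau/3)\sqrt{n\epsilon}$.

Given the inputs, $\mathbb E\|\Pi_Vz\|^2\le\bar\sigma^2\operatorname{tr}\Pi_V\le\bar\sigma^2k$. By (F4) and a union bound, all the spaces satisfy
$$\|\Pi_Vz\|\le\bar\sigma\sqrt k+B\sqrt{8\Lambda}+\frac\tau3\sqrt{n\epsilon},$$
except with probability at most $\exp(-\tau^2n\epsilon/(72B^2))\le\eta(\tau\epsilon)$. Comparing the two bounds proves (2) and (3). $\square$

### 7.4 Proof of Corollary 4.5

Put $\epsilon=\epsilon_0(1+\mathcal CJ(B+2\mathcal C^2))$ and $\tau=1/2$. An $\epsilon$-fit exists with positive probability, so $\epsilon_0\le\epsilon\le B^2\le1$. We must show that
$$\frac{n\epsilon_0^2}{288B^2}\le\Lambda_0+\ln\frac2{1-\delta}.$$

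If $2\eta(\epsilon/2)\ge1-\delta$, then $n\epsilon^2/(288B^4)\le\ln\frac2{1-\delta}$, and we are done.

Otherwise, the event that a fit exists meets the event in Theorem 4.4. So the deterministic inequality (3) holds, and it gives $n\epsilon/B^2\le8+64(\Lambda_B+\Lambda_T)$.

Since $B\mathcal CJ/\epsilon\le1/\epsilon_0$ and $q\le m$,
$$1+\frac{64Bq\mathcal CJW_B}\epsilon\le\frac{65mW_B}{\epsilon_0}\le\left(\frac{4m^2W_B\sqrt{d_B}}{\epsilon_0}\right)^4.$$
The same holds for the trunk, so $\Lambda_B+\Lambda_T\le4\Lambda_0$. As $\Lambda_0\ge1$, we conclude that
$$\frac{n\epsilon_0^2}{B^2}\le\frac{n\epsilon}{B^2}\le8+256\Lambda_0\le288\Lambda_0.\qquad\square$$

## 8 Discussion

The output dimension of a DeepONet limits its ability to fit noise, however large the two nets are. The limit is set by the way input functions and query points are paired in the data, and in the worst case it is $q\asymp\sqrt{n\epsilon}/B$.

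Several questions remain.

- Our results concern the existence of fits. They produce the exponent $1/2$ seen in the experiments of Mukherjee & Roy (2024), but they do not prove the monotone behaviour of Adam at fixed model size reported there.
- The constructions assume nondegenerate noise and a target of finite rank. The necessary conditions in Theorems 4.1, 4.3 and 4.4 need neither assumption.
- For finite Lipschitz constants and general distributions, the two halves of Theorem 4.1 do not match. The condition necessary for a margin $\epsilon$ is shown to be sufficient only for a margin of order $\kappa^2\epsilon^2/(KB^2)$. Theorem 4.3 closes this gap for uniform inputs with $d\ge3$, up to constants depending on $\kappa$ and the dimensions. A sharp formula for all distributions is open.
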